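\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Cp}{\mathsf{C}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}

\title{\textbf{The Capacity of Invariance:\\ How Many Causes Can Rich Environments Certify?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\small\textit{``More is different.''} --- P.\ W.\ Anderson
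\end{center}

\begin{abstract}
\noindent The sHAIL-Causal procedure asks that the environments be \emph{Rich}, meaning that every cause of the response is perturbed. We ask how many causes such environments can certify. Take a linear response with independent subexponential causes, Gaussian noise and bounded signal-to-noise ratio. Observe it $n$ times in each of $m$ environments whose perturbations are assigned by fair coins. We prove that, however many causes there are, procedures with the error guarantee of Invariant Causal Prediction can certify at most
\[
(1+o(1))\,\frac{(m-1)\log_2^2(nm)}{4\log_2\log_2(nm)}
\]
of them. Every other cause lies in a group whose perturbations cancel so accurately that the group could equally well consist of effects of the response. The constant is sharp for every fixed $m$. For $s$ generic binary causes, the Kolmogorov--Smirnov invariance margin is $\exp(-(1+o(1))L_s)$ with $L_s^2=(\ln 2)\,s\ln s/(2m-2)$. Discovery is then all-or-nothing at $\ln n=2L_s$: above the threshold a Kolmogorov--Smirnov test finds every cause, and below it only a vanishing fraction can be certified by any valid procedure. A polylogarithmic ceiling persists for any fixed number of exchangeable environments.
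\end{abstract}

\section{Introduction}

A cause omitted from a regression stays in the residual. If the environments perturb that cause, the residual should change with them and reveal the omission. This is the reasoning behind the Richness condition of \citet{fokoue}, which requires the law of each cause to differ between some two environments. That paper compares residual laws by the Kolmogorov--Smirnov (KS) distance, and its main proof appeals to a margin separating incomplete sets of causes from invariance. Its simulations find that omitting two causes can look more invariant than omitting one. It also suggests that the margin shrinks as variables are added, and proposes block moves and a more efficient statistic as remedies.

These observations lead to a question: \emph{with a given amount of data, how many causes can Rich environments certify?} With $s$ causes there are $2^s$ sets that might be omitted, so one expects the mean shifts of some set to cancel nearly. But the KS statistic sees the whole residual law, and for non-Gaussian causes infinitely many cumulants would have to cancel together. The answer depends on how the number of sets compares with the number of residual laws that the data can tell apart.

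We make three contributions. First, we prove a ceiling on the number of certifiable causes that depends neither on $s$, nor on the laws of the causes, nor on the test (Section~\ref{sec:main}). Second, we show that binary causes attain it. This yields the exponent of the KS margin, an all-or-nothing sample size threshold, and traps for block moves of up to nearly half the variables (Section~\ref{sec:sharp}). Third, we extend a polylogarithmic ceiling to exchangeable environments, where the sign symmetry behind the first result is absent (Section~\ref{sec:exch}).

\section{Related Work}

\textbf{Invariant Causal Prediction.} Our notion of validity is the guarantee of Invariant Causal Prediction (ICP) \citep{peters}. ICP is known to return few variables when the environments perturb too little \citep{mogensen}, and loss of power with larger parent sets has been seen in simulations \citep{heinze}. The recent recovery guarantees of \citet{fokoue} and \citet{patel} take a margin as given. We compute the KS margin in a setting where every cause is perturbed and every cause is identified in the population.

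\textbf{Limits of causal discovery.} The closest lower bounds we know are those of \citet{goddard}, who relate ICP to the Gaussian multiple access channel. Their design is fixed and their noise is known to be Gaussian, so one environment already identifies the support. Their bounds do not concern cancellation between environments. \citet{gu} prove that finding an invariant set is NP-hard in the worst case. Our limit holds for typical designs and unlimited computation. \citet{uhler} show that near-violations of faithfulness are common in Gaussian models. We study a related phenomenon for full distributions, with matching bounds.

\textbf{Subset sums and covers.} Finding small signed sums by pigeonhole is classical. Their typical size is known for random numbers \citep{kklo} and random vectors \citep{costello,turner}. We balance probability laws under convolution, so the effective dimension grows with the precision. Moment matching and Fourier expansions were used to cover sums of independent variables by \citet{dp} and \citet{dks}, and the latter also use a Jacobian argument for a lower bound. Our count of analytic functions follows \citet{kt}.

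\textbf{Other borrowed tools.} The all-or-nothing step adapts the area argument of coding theory \citep{mmu}; see \citet{rxz} for this phenomenon in sparse regression. Section~\ref{sec:exch} uses the robust sunflower lemma \citep{alwz,rao,bcw} and the rank bound for the Sperner capacity of a directed cycle \citep{calderbank,alon}.

\section{Setup and Core Definitions}

There are $m\ge2$ environments $e\in\{0,\dots,m-1\}$. Each supplies $n$ independent observations of $(X_1,\dots,X_p,Y)\sim P_e$. The set of causes is $S^\ast=[s]=\{1,\dots,s\}$.

\begin{assumption}[Model]\label{as:model}
Under $P_e$, the variables $X_1,\dots,X_s,\varepsilon$ are independent, $X_j\sim P_{e,j}$, and
\[
Y=\sum_{j\le s}\beta_jX_j+\varepsilon,\qquad \varepsilon\sim N(0,1),\qquad \E\,\ee^{|X_j|}\le3,\qquad \|\beta\|_2\le B,
\]
where $B$ is fixed. Any further candidates are drawn from an arbitrary conditional law given $(X_{S^\ast},Y)$, which may depend on $e$.
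\end{assumption}

\begin{definition}[Valid procedure]
A set $S$ is \emph{invariant} for a family of laws $(Q_e)$ if, for some $\gamma$, the variable $Y-\gamma^\top X_S$ is independent of $X_S$ under each $Q_e$ and has the same law for all $e$. Fix $\delta\in(0,1/2)$. A procedure $\hat S$ is \emph{valid} if $\Pr_Q[\hat S\subseteq S]\ge1-\delta$ for every family $(Q_e)$ and every $S$ invariant for it.
\end{definition}

\begin{definition}[Certifiable cause]
In a given model and at a given sample size, cause $j$ is \emph{certifiable} if some valid procedure selects it with probability at least $1/2$. The procedure may be tailored to the model and to $j$.
\end{definition}

\begin{definition}[Invariance margin]
Following \citet{fokoue}, let $I(S)$ be the largest KS distance between the residual laws of two environments, after pooled least squares regression of $Y$ on $X_S$. We use the population regression with an intercept. The \emph{margin} is $\Delta=\min_{S\subsetneq S^\ast}I(S)$.
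\end{definition}

For $T\subseteq S^\ast$ put $R_T=\varepsilon+\sum_{j\in T}\beta_jX_j$. This is the residual when $T$ is omitted and the other coefficients are known. Let $d(T)$ be the largest KS distance between its laws in two environments. For densities write $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Recall that $d_H$ dominates total variation and that $d_H^2$ is subadditive over products.

\begin{remark}[Scope]
ICP is valid whenever its tests have level $\delta$ under the invariance hypothesis above. Our lower bounds concern procedures that rely on this hypothesis alone. They do not cover procedures that need extra knowledge, such as the family of the noise law or a staircase known to list the causes before the effects.
\end{remark}

\section{The Randomization Condition, Precisely Stated}

Call $(P_{e,j})_e$ the \emph{profile} of cause $j$. Richness says that no profile is constant. We study profiles drawn at random, and ``with high probability'' refers to this draw.

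\begin{assumption}[Fold-over design]\label{as:fold}
Each cause $j$ has two profiles $(P^+_{e,j})_e$ and $(P^-_{e,j})_e$ such that the convolution $P^+_{e,j}*P^-_{e,j}$ does not depend on $e$. Independent fair signs $\zeta_j$ select the profile used. The pairs of profiles may themselves be random, independently of the signs.
\end{assumption}

The assumption holds in each of the following cases, with independent choices for different causes.
\begin{itemize}[leftmargin=1.4em,itemsep=0pt]
\item There are two environments, and $(P_{0,j},P_{1,j})$ is any exchangeable pair of random laws.
\item Cause $j$ has two possible laws, and each environment picks one by a fair coin. One may also condition on Richness.
\item Cause $j$ has a fixed law shifted by $\mu_{e,j}$, and the random vector $(\mu_{e,j})_e$ is symmetric about zero.
\end{itemize}

\section{Main Theorem}\label{sec:main}

Define the \emph{capacity}
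\[
\Cp(n,m)=\frac{(m-1)\log_2^2(nm)}{4\log_2\log_2(nm)} .
\]

\begin{theorem}[Capacity of Invariance]\label{thm:main}
Under Assumptions~\ref{as:model} and~\ref{as:fold}, with probability $1-o(1)$ at most $(1+o(1))\,\Cp(n,m)$ causes are certifiable. Here $nm\to\infty$, and the error terms depend only on $nm$ and $B$.

Conversely, fix $m$ and $\eta\in(0,1)$. There are Rich designs satisfying both assumptions, with $B=1$ and $s=\lfloor(1-\eta)\Cp(n,m)\rfloor$, in which a valid procedure returns $S^\ast$ with probability $1-o(1)$.
\end{theorem}

We first fix notation for the proof. Given a large number $L$, put
\[
\omega=\ee^{-L},\quad r=\frac{L^2}{\ln^2L},\quad \rho=4\sqrt L,\quad q=\frac{\sqrt r}{4\rho}=L^{1/2-o(1)},\quad \Gamma(L)=\frac{(m-1)L^2}{\ln2\,\ln L}.
\]
We always take $L$ large enough in terms of $B$; in particular $q\ge2$. Call cause $j$ \emph{light} if $\beta_j^2\le1/r$. At most $B^2r=o(\Gamma(L))$ causes are not light.

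For complex $|w|\le1/4$ we have $|\E\,\ee^{wX_j}-1|\le3^{1/4}-1<1/2$. So the cumulant generating function $\lambda_{e,j}$ of $P_{e,j}$ is analytic and bounded by $1$ on this disc, and its $k$th Taylor coefficient is at most $4^k$ in modulus. Hence
\begin{equation}\label{eq:cum}
|\lambda_{e,j}''(w)|\le256,\qquad |\lambda_{e,j}(w)-\lambda_{e,j}'(0)w|\le32|w|^2\qquad(|w|\le1/8).
\end{equation}
For a set $T$ of light causes let
\[
g_{e,T}(z)=\sum_{j\in T}\big(\lambda_{e,j}(\beta_jz)-\lambda_{0,j}(\beta_jz)\big).
\]
For a series $g(z)=\sum_{k\ge1}a_k(z/\rho)^k$ write $\|g\|=\sum_k|a_k|$. This bounds $|g|$ on $|z|\le\rho$.

\begin{definition}[Cancelling set]
A set $T$ of light causes is \emph{cancelling} if $\|g_{e,T}\|\le\omega$ for all $e$. Let $J$ be the set of light causes that lie in no cancelling set.
\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $L=\frac12\ln(nm)+\ln\ln(nm)$. Then $\sqrt{nm}\,\omega\to0$ and $\Gamma(L)=(1+o(1))\Cp(n,m)$. By Proposition~\ref{prop:impostor} below, every certifiable light cause lies in $J$ once $nm$ is large. By Proposition~\ref{prop:count}, $|J|\le(1+o(1))\Gamma(L)$ with high probability. Adding the causes that are not light gives the first claim.

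For the converse we apply Theorem~\ref{thm:binary}(b). The stated $s$ has $\ln s=(2+o(1))\ln\ln n$, so the quantity $L_s$ of that theorem satisfies $2L_s=(\sqrt{1-\eta}+o(1))\ln n$.
\end{proof}

\subsection{Cancelling Causes Pass for Effects}

\begin{proposition}\label{prop:impostor}
There is a constant $C$ depending only on $B$ such that, for every cancelling set $T$ and every valid procedure,
\[
d(T)\le C\omega\qquad\text{and}\qquad \Pr[\hat S\cap T\ne\varnothing]\le\delta+C\sqrt{nm}\,\omega .
\]
\end{proposition}

\begin{proof}
Let $f_e$ be the density of $R_T$ in environment $e$, and let $\Lambda_e(z)=z^2/2+\sum_{j\in T}\lambda_{e,j}(\beta_jz)$. For $|z|\le\rho$ we have $|\beta_jz|\le1/8$ and $|\Lambda_e(z)-\Lambda_0(z)|\le\omega$. By \eqref{eq:cum}, $1\le\Lambda_e''\le1+256B^2$ on $[-\rho,\rho]$. Put $u_0=\rho/2=2\sqrt L$.

\textbf{Step 1 (density ratio).} Fix $u\in[-u_0,u_0]$ and let $x=\Lambda_0'(u)$. The tilted density $f_{e,u}(y)=\ee^{uy-\Lambda_e(u)}f_e(y)$ is that of a standard normal plus an independent variable $V_e$. The variable $V_0$ has mean $x$ and variance at most $256B^2$. Jensen's inequality gives
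\[
f_{0,u}(x)=(2\pi)^{-1/2}\,\E\,\ee^{-(x-V_0)^2/2}\ge(2\pi)^{-1/2}\ee^{-128B^2}.
\]
The characteristic function $\psi_e$ of $f_{e,u}$ satisfies $|\psi_e(t)|\le\ee^{-t^2/2}$ for all $t$. For $|t|\le u_0$ it equals $\exp(\Lambda_e(u+it)-\Lambda_e(u))$, so there $|\psi_e-\psi_0|\le(\ee^{2\omega}-1)\ee^{-t^2/2}$. Fourier inversion yields $|f_{e,u}(x)-f_{0,u}(x)|=O(\omega+\ee^{-u_0^2/2})=O(\omega)$. Undoing the tilt,
\[
f_e(x)/f_0(x)=1+O_B(\omega)\qquad\text{for all }x\in[\Lambda_0'(-u_0),\Lambda_0'(u_0)].
\]

\textbf{Step 2 (tails).} We have $u\Lambda_0'(u)-\Lambda_0(u)=\int_0^uv\Lambda_0''(v)\,dv\ge u^2/2$. Chernoff's bound at $u=\pm u_0$ shows that each $f_e$ has mass at most $2\ee^{\omega-u_0^2/2}=O(\omega^2)$ outside this interval. Hence $d_H(f_e,f_0)=O_B(\omega)$, which bounds $d(T)$.

\textbf{Step 3 (a rival model).} Let $S=S^\ast\setminus T$, so that $R_T=Y-\beta_S^\top X_S$. Define $Q_e$ by $dQ_e/dP_e=f_0(R_T)/f_e(R_T)$. Under $Q_e$, the variable $R_T$ is independent of $X_S$ and has density $f_0$. So $S$ is invariant for $(Q_e)$, and $\Pr_Q[\hat S\cap T\neq\varnothing]\le\delta$. Since $d_H(P_e,Q_e)=d_H(f_e,f_0)$, the two laws of the full data set are within $C\sqrt{nm}\,\omega$ in total variation.
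\end{proof}

The rival is itself a causal model. It draws $X_S$, then $Y$ by a fixed mechanism, and then the remaining variables given $(X_S,Y)$. The causes in $T$ now sit downstream of $Y$ with environment-dependent mechanisms, like the decoy children in the simulations of \citet{fokoue}.

\subsection{Counting the Distinguishable Residual Laws}

Let $\mathcal K$ be the set of series $\sum_{k\ge1}a_k(z/\rho)^k$ with real coefficients $|a_k|\le L^3q^{-k}$.

\begin{lemma}\label{lem:cells}
$\mathcal K$ can be partitioned into $N$ cells of diameter at most $\omega/L$, where $\ln N\le(1+o(1))L^2/\ln L$.
\end{lemma}

\begin{proof}
Let $K$ be the least integer with $L^3q^{-K}\le\omega/(4L)$. Then $K=(2+o(1))L/\ln L$. The coefficients with $k>K$ contribute at most $\omega/(2L)$ to any distance. For $k\le K$, cut the range of $a_k$ into at most $2Kq^{K-k}$ intervals of length at most $\omega/(2KL)$. This gives $N\le(2K)^Kq^{K^2/2}$.
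\end{proof}

Put $M=N^{m-1}$, so $\log_2M\le(1+o(1))\Gamma(L)$. For light $j$, the coefficients of $g_{e,\{j\}}$ satisfy
\begin{equation}\label{eq:coef}
|a_1|\le2\sqrt r\,|\beta_j|/q\le2/q,\qquad |a_k|\le2(4\rho|\beta_j|)^k\le2r\beta_j^2q^{-k}\quad(k\ge2).
\end{equation}
So $g_{e,T}$ can leave $\mathcal K$ only through its first coefficient, and it lies in $\mathcal K$ whenever $|T|\le L^3/2$.

Let $G_e$ be the sum of $g_{e,\{j\}}$ over all light causes. Let $Z$ record the cells of $G_1,\dots,G_{m-1}$, with $Z=\star$ if one of them lies outside $\mathcal K$. Whenever the summands are independent with mean zero, Hoeffding's inequality and \eqref{eq:coef} give
\begin{equation}\label{eq:overflow}
\Pr[Z=\star]\le2m\exp\big(-L^6/(8rB^2)\big)\le2m\,\ee^{-L^3}.
\end{equation}

\begin{proposition}\label{prop:count}
In a fold-over design, $\Pr[\,|J|\ge\log_2M+L\,]\le2^{-L}+2m\,\ee^{-L^3}$.
\end{proposition}

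\begin{proof}
Condition on the pairs of profiles. By Assumption~\ref{as:fold}, flipping $\zeta_j$ changes the sign of $g_{e,\{j\}}$ for every $e$. So \eqref{eq:overflow} applies. If two sign vectors $\zeta,\zeta'$ for the light causes differ exactly on $T$, then $G_e(\zeta)-G_e(\zeta')=2g_{e,T}(\zeta)$. Hence
\begin{equation}\label{eq:collision}
Z(\zeta)=Z(\zeta')\ne\star\quad\Longrightarrow\quad\{j:\zeta_j\ne\zeta_j'\}\text{ is cancelling under }\zeta .
\end{equation}
Thus if $Z(\zeta)\ne\star$, every sign vector with the same value of $Z$ agrees with $\zeta$ on $J(\zeta)$. That value therefore has probability at most $2^{-|J(\zeta)|}$. There are at most $M$ values other than $\star$, so those of probability at most $2^{-L}/M$ have total probability at most $2^{-L}$.
\end{proof}

\subsection{Sequentially Arriving Environments}

Since Theorem~\ref{thm:main} is uniform in $m$, it also limits how early an anytime-valid procedure can succeed.

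\begin{corollary}\label{cor:seq}
Under Assumption~\ref{as:model}, give each cause two distinct laws. Let each arriving environment choose between them by independent fair coins and bring $n=\lceil s^a\rceil$ observations, with $a>0$ fixed. As $s\to\infty$, Richness holds with high probability once $m-\log_2s\to\infty$. Yet if $m=o(s\ln\ln s/\ln^2s)$, then with high probability only $o(s)$ causes are certifiable.
\end{corollary}

\begin{proof}
Richness fails with probability at most $s2^{1-m}$. In the second range, $\Cp(n,m)=o(s)$.
\end{proof}

\section{Attaining the Capacity: An All-or-Nothing Threshold}\label{sec:sharp}

In this section $m$ is fixed and $s\to\infty$.

\begin{definition}[Generic binary design]
Let $p=s$ and $\beta_j=s^{-1/2}$. Independently for each $j$, draw $\theta_j^{(0)},\theta_j^{(1)}$ uniformly from $[1/4,3/4]$, and draw a \emph{pattern} $\xi_j$ uniformly from the nonconstant vectors in $\{0,1\}^m$. All these draws are independent. In environment $e$, cause $j$ is Bernoulli with mean $\theta_{e,j}=\theta_j^{(\xi_j(e))}$.
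\end{definition}

This design is almost surely Rich. It is a fold-over design, since $\xi_j$ and $1-\xi_j$ have the same law. Put
\[
L_s=\sqrt{\frac{\ln2}{2(m-1)}\,s\ln s}.
\]
For fixed $c>0$ and $L=cL_s$, all causes are light when $s$ is large, and
\begin{equation}\label{eq:gamma}
\Gamma(cL_s)=(c^2+o(1))\,s .
\end{equation}

\begin{theorem}[Margin and Threshold]\label{thm:binary}
Consider the generic binary design and fix $\eta\in(0,1)$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\ln(1/\Delta)/L_s\to1$ in probability.
\item If $\ln n\ge(2+\eta)L_s$, a valid procedure based on KS statistics returns $S^\ast$ with probability $1-o(1)$.
\item If $\ln n\le(2-\eta)L_s$, the fraction of certifiable causes tends to $0$ in probability.
\end{enumerate}
\end{theorem}

In particular, no other valid invariance test improves the leading term of $\ln n$. The main task is to show that no set cancels much better than the count of Section~\ref{sec:main} forces it to.

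\subsection{A Lower Bound on the Margin}

\begin{lemma}[From KS distance to power sums]\label{lem:power}
Fix $c>0$ and let $L=cL_s$. There is a deterministic $L'=(1-o(1))L$ such that $d(T)\le\ee^{-L}$ implies
\[
\frac1k\Big|\sum_{j\in T}(\theta_{e,j}^k-\theta_{0,j}^k)\Big|\le\ee^{-L'}s^{k/4}\qquad\text{for all $e$ and all }k\ge1 .
\]
\end{lemma}

\begin{proof}
Let $F_e$ and $\mu_e$ be the distribution function and mean of $R_T$ in environment $e$. Each tail of $R_T-\mu_e$ at distance $x$ is at most $\ee^{-x^2/4}$. Since $d(T)\le1/2$, this forces $|\mu_e-\mu_0|\le6$. Therefore, with $\vartheta=(\ln s)^{-1/4}$,
\[
|F_e-F_0|(\mu_0+x)\le\min\{\ee^{-L},\ee^{9-x^2/8}\}\le\ee^{9-(1-\vartheta)L-\vartheta x^2/8}.
\]
Let $\Phi_e(z)=\E_e\,\ee^{z(R_T-\mu_0)}$. For $|z|\le2s^{1/4}$, integration by parts gives
\[
|\Phi_e(z)-\Phi_0(z)|\le C|z|\vartheta^{-1/2}\exp\big(-(1-\vartheta)L+2|z|^2/\vartheta\big)\le\ee^{-(1-o(1))L},
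\]
because $\sqrt s/\vartheta=o(L)$. By \eqref{eq:cum}, $|\Phi_0(z)|\ge\ee^{-33|z|^2}\ge\ee^{-o(L)}$.

Now let $|y|\le s^{-1/4}$ and $z=\sqrt s\,\ln(1+y)$. Then $|z|\le2s^{1/4}$, so
\[
\frac{\Phi_e(z)}{\Phi_0(z)}=\prod_{j\in T}\frac{1+\theta_{e,j}y}{1+\theta_{0,j}y}
\]
is within $\ee^{-(1-o(1))L}$ of $1$. Its analytic logarithm vanishing at $y=0$ is therefore at most $\ee^{-L'}$ in modulus on this disc. Cauchy's estimate for the coefficient of $y^k$ gives the claim.
\end{proof}

\begin{proposition}\label{prop:lower}
In the generic binary design the following hold.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Fix $\alpha\in(0,1]$ and $c>\sqrt\alpha$. With high probability, $d(T)>\ee^{-cL_s}$ for all nonempty $T\subseteq[\lfloor\alpha s\rfloor]$.
\item Fix $\alpha\in(0,1/2)$. There is $c<1$ such that, with high probability, $d(T)>\ee^{-cL_s}$ whenever $1\le|T|\le\alpha s$.
\end{enumerate}
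\end{proposition}

\begin{proof}
Let $L=cL_s$, and call $T$ \emph{bad} if $d(T)\le\ee^{-L}$. Condition on the patterns. We may assume that each pattern has frequency $1/(2^m-2)+o(1)$, both in $[s]$ and in $[\lfloor\alpha s\rfloor]$.

Write $u_j=\theta_j^{(1)}$. Let $\mathcal G$ be the event that the $u_j$ are $s^{-3}$-separated and that every interval of length $\ell\ge s^{-2/3}$ contains at most $9s\ell$ of them. A union bound over pairs and Chernoff's bound on bins of length $s^{-2/3}$ give $\Pr[\mathcal G]\to1$.

\textbf{Step 1 (anticoncentration).} Fix $T$ and patterns $\pi_1,\dots,\pi_h$ that are linearly independent modulo constant vectors. For each $i$, fix a set $U_i\subseteq T$ of $K$ causes with pattern $\pi_i$. Let $V(U_i)$ be the product of $|u_j-u_{j'}|$ over pairs in $U_i$. We claim that
\begin{equation}\label{eq:anti}
\Pr\big[T\text{ bad},\ \min_iV(U_i)\ge v\big]\le\Big(K!\,C^K\,v^{-1}\,\ee^{-KL'}\,s^{K(K+1)/8}\Big)^h,
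\end{equation}
where $C$ depends only on $m$.

Freeze all parameters except the $u_j$ with $j\in\bigcup_iU_i$, and put $p_{i,k}=k^{-1}\sum_{j\in U_i}u_j^k$. The signed sum bounded in Lemma~\ref{lem:power} equals $\sum_i(\pi_i(e)-\pi_i(0))p_{i,k}$ plus a frozen term. This linear map of $(p_{i,k})_i$ is injective, and there are finitely many such maps. So badness confines each $p_{i,k}$ to a fixed interval of length $O_m(\ee^{-L'}s^{k/4})$. The map $(u_j)_{j\in U_i}\mapsto(p_{i,k})_{k\le K}$ is at most $K!$-to-one by Newton's identities. Its Jacobian is the Vandermonde determinant, of modulus $V(U_i)$. A change of variables gives \eqref{eq:anti}.

\textbf{Step 2 (small sets).} Let $b=s/\ln^2s$. Call a pattern \emph{frequent} in $T$ if at least $b$ members of $T$ have it. Suppose no pattern is frequent, so $t=|T|\le2^mb$. Put $K=\lceil8t\ln s/L\rceil$. Then $K\ln s=o(L)$, and for large $s$ some pattern occurs at least $\lceil t/2^m\rceil\ge K$ times in $T$. Apply \eqref{eq:anti} with $h=1$ and $v=s^{-3K^2/2}$:
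\[
\Pr[T\text{ bad},\mathcal G]\le\exp\big(-KL'+O(K^2\ln s)\big)\le\ee^{-KL/2}\le s^{-4t}.
\]
There are at most $s^t$ sets of size $t$, so the sum over all such nonempty $T$ tends to $0$.

\textbf{Step 3 (large sets).} Suppose the frequent patterns of $T$ have rank $h\ge1$ modulo constants, and choose a basis among them. Put $K=\lfloor4L/\ln s\rfloor$ and $\ell=1/(9K\ln^2s)\ge s^{-2/3}$. On $\mathcal G$, an interval of length $\ell$ holds at most $b/K$ of the $u_j$. So for each basis pattern we can greedily select $K$ causes of $T$ with $\ell$-separated values $u_j$. Using $i!\ge K^i\ee^{-K}$ and $K^2=O(s/\ln s)$, each selected set $U$ satisfies
\[
V(U)\ge\prod_{i=1}^{K-1}i!\,\ell^i\ge(9\ee\ln^2s)^{-K^2}=\ee^{-o(s)} .
\]
There are at most $s^{Kh}=\ee^{o(s)}$ possible selections. Summing \eqref{eq:anti} over them,
\begin{equation}\label{eq:large}
\Pr[T\text{ bad},\mathcal G]\le\exp\Big(-\frac{2hL^2}{\ln s}+o(s)\Big)=2^{-c^2hs/(m-1)+o(s)} .
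\end{equation}

\textbf{Step 4 (counting by rank).} A subspace of dimension $h+1$ contains at most $2^{h+1}$ vectors of $\{0,1\}^m$. So the span of the constants and the frequent patterns contains at most a fraction
\[
\phi_h=\frac{2^h-1}{2^{m-1}-1}\le\frac h{m-1}
\]
of the nonconstant patterns. By convexity, the inequality is strict for $1\le h<m-1$. At most $2^mb=o(s)$ members of $T$ have patterns outside the span, and there are boundedly many spans.

In case (i) there are therefore at most $2^{\alpha\phi_hs+o(s)}$ sets of rank $h$. Since $c^2>\alpha$, the sum of \eqref{eq:large} over them tends to $0$. In case (ii) there are at most $2^{\phi_hs+o(s)}$ sets of rank $h<m-1$. There are at most $2^{H_2(\alpha)s}$ sets of rank $m-1$, where $H_2(\alpha)<1$ is the binary entropy. So any $c<1$ close enough to $1$ works.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:binary}}

\begin{proof}[Proof of (a)]
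For $c<1$, Proposition~\ref{prop:count} and \eqref{eq:gamma} give, with high probability, a nonempty cancelling set at $L=cL_s$. It has $d(T)\le C\ee^{-cL_s}$. Together with Proposition~\ref{prop:lower}(i) at $\alpha=1$, this shows that $\min_{T\neq\varnothing}d(T)=\ee^{-(1+o(1))L_s}$ in probability. It remains to show that refitting changes little: for large $s$ and $S=[s]\setminus T$,
\begin{equation}\label{eq:refit}
|I(S)-d(T)|\le24s^3\min\{I(S),d(T)\}+\ee^{-s}.
\end{equation}

Up to a constant, the least squares residual is $\tilde R=R_T+a^\top X_S$ for some vector $a$. The density of $R_T$ is at most $1/2$, so $|I(S)-d(T)|\le\|a\|_1$. Let $\mu_e,\tilde\mu_e$ be the means of $R_T,\tilde R$, and write $\osc$ for the range over $e$. The normal equations have the two forms
\[
\bar v_ja_j=-\Cov_e(\theta_{e,j},\tilde\mu_e)\quad(j\in S),\qquad\qquad \Sigma a=-\Cov_e(\theta_{e,S},\mu_e).
\]
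Here $e$ is uniform, $\bar v_j\ge3/16$ is the average variance of $X_j$ within environments, and the pooled covariance $\Sigma$ of $X_S$ has eigenvalues at least $3/16$. Hence $\|a\|_1\le6s\min\{\osc\mu,\osc\tilde\mu\}$.

Since $\osc\mu\le\sqrt s$, each residual is $\varepsilon$ plus a variable bounded by $s^2$. Integrating differences of distribution functions gives
\begin{equation}\label{eq:osc}
\osc\mu\le4s^2d(T)+\ee^{-2s},\qquad \osc\tilde\mu\le4s^2I(S)+\ee^{-2s}.
\end{equation}
This proves \eqref{eq:refit}.
\end{proof}

\begin{proof}[Proof of (b)]
\textbf{The procedure.} Let $\mathcal D_S$ consist of the sure event and the events $\{X_j=1\}$, $j\in S$. Let $\hat P_e$ be the empirical law in environment $e$. Accept $S$ if there are a vector $\gamma$ and a distribution function $F$ such that, for all $e$, $t$ and $D\in\mathcal D_S$,
\begin{equation}\label{eq:test}
\big|\hat P_e(Y-\gamma^\top X_S\le t,\ D)-F(t)\hat P_e(D)\big|\le\tau:=\sqrt{\frac{\ln(2mn(p+1)/\delta)}{2n}} .
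\end{equation}
Return the intersection of the accepted sets, or $\varnothing$ if there are none.

\textbf{Validity.} Let $S$ be invariant for an arbitrary family of laws, and use its true $\gamma$ and $F$. Condition on the observed values of $X_S$, and suppose $n_D\ge1$ observations of environment $e$ fall in $D$. The Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart} bounds the probability of a violation for $(e,D)$ by $2\exp(-2n^2\tau^2/n_D)\le2\ee^{-2n\tau^2}$. So $S$ is accepted with probability at least $1-\delta/n$. This proves validity, and shows that $S^\ast$ is accepted with probability $1-o(1)$.

\textbf{Power.} For each $D$, the events in \eqref{eq:test} form a class of VC dimension at most $s+2$ as $S,\gamma,t$ vary. By the Vapnik--Chervonenkis inequality, all their empirical probabilities are within $O(\sqrt{s\ln n/n})$ of the true ones, with probability $1-o(1)$. On this event, an accepted $S$ satisfies \eqref{eq:test} with $P_e$ in place of $\hat P_e$ and $\tau'=C\sqrt{s\ln n/n}$ in place of $\tau$. Note that $s\tau'=n^{-1/2+o(1)}$.

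Write $Y-\gamma^\top X_S=R_T+a^\top X_S$ with $T=[s]\setminus S$. Suppose $A=\|a\|_\infty=|a_j|>0$. Let $W$ be the distribution function of $R_T+a^\top X_S-a_jX_j$ in environment $0$. Comparing $D=\{X_j=1\}$ with the sure event gives
\[
\theta_{0,j}(1-\theta_{0,j})\,|W(t-a_j)-W(t)|\le2\tau'\qquad\text{for all }t.
\]
So every interval $(t,t+A]$ has $W$-mass at most $11\tau'$. The variance of $W$ is at most $2+sA^2$. By Chebyshev's inequality, some interval of length $6+4\sqrt sA$ has mass at least $3/4$. Thus $3/4\le11\tau'(2+6/A+4\sqrt s)$, and $A=O(\tau')$.

In all cases $d(T)\le2\tau'+\|a\|_1\le n^{-1/2+o(1)}\le\ee^{-(1+\eta/3)L_s}$. By Proposition~\ref{prop:lower}(i), with high probability this forces $T=\varnothing$.
\end{proof}

\begin{proof}[Proof of (c)]
Take $L=cL_s$ with $1-\eta/2<c<1$. Then $\sqrt{nm}\,\omega\to0$, so every certifiable cause lies in $J$. Let $\nu_j$ be the probability that no cancelling set $T$ satisfies $j\in T\subseteq[j]$. The causes are exchangeable, so $\nu_j$ is also the probability that no cancelling set satisfies $1\in T\subseteq[j]$. Hence $\nu_j$ is nonincreasing in $j$, and $\nu_s=\E|J|/s$.

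If the event defining $\nu_j$ occurs and $Z\ne\star$, then \eqref{eq:collision} shows that $\zeta_j$ is determined by $Z$, by $\zeta_{j+1},\dots,\zeta_s$, and by the pairs of profiles. Let $H$ denote entropy in bits, conditional on those pairs. The chain rule gives
\[
\log_2(M+1)\ge H(Z)=\sum_{j=1}^s\big(1-H(\zeta_j\mid Z,\zeta_{j+1},\dots,\zeta_s)\big)\ge\sum_{j=1}^s\nu_j-s\Pr[Z=\star].
\]
By \eqref{eq:overflow} and \eqref{eq:gamma}, $\sum_j\nu_j\le(c^2+o(1))s$. Fix $\alpha<c^2$. Cancelling sets have $d(T)\le C\ee^{-cL_s}$, so Proposition~\ref{prop:lower}(i), with a constant between $\sqrt\alpha$ and $c$, gives $\nu_{\lfloor\alpha s\rfloor}\to1$. Monotonicity yields $\alpha+(1-\alpha)\limsup\nu_s\le c^2$. Letting $\alpha\uparrow c^2$ shows that $\nu_s\to0$.
\end{proof}

\subsection{Why Block Moves Leave Traps}

\citet{fokoue} isolates the condition that adding one cause to a non-invariant subset of $S^\ast$ never increases $I$, and repairs a violation by testing blocks of bounded size. Our bounds show how deep the violations typically are.

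\begin{corollary}
Fix $\alpha\in(0,1/2)$. In the generic binary design, with high probability there is a set $S$ with $I(S)>0$ from which no move changing at most $\alpha s$ variables decreases $I$. Single-variable monotonicity also fails with high probability.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:binary}(a), Proposition~\ref{prop:lower}(ii) and \eqref{eq:refit}, we have $\Delta>0$, and every proper subset attaining $\Delta$ omits more than $\alpha s$ causes. Only $S^\ast$ has a smaller value of $I$, and it is too far away. Under monotonicity, $\Delta$ would also be attained by a set omitting a single cause.
\end{proof}

The corollary asserts that a trap exists. It does not assert that a given search will enter it.

\begin{remark}[The obstacle is cancellation]
Keep $\beta_j=s^{-1/2}$, but align the perturbations: $m=2$, $\theta_{0,j}=1/4$ and $\theta_{1,j}=3/4$ for all $j$. Then \eqref{eq:osc} gives $d(T)\ge s^{-3}$ for all nonempty $T$ when $s$ is large. The procedure \eqref{eq:test} now succeeds with $n$ polynomial in $s$. Swapping the two laws of each cause by a fair coin preserves Richness and every effect size. By Theorem~\ref{thm:main}, it makes the required $n$ superpolynomial.
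\end{remark}

\section{Beyond Fold-Over: Exchangeable Environments}\label{sec:exch}

Suppose each of $m\ge3$ environments draws the law of cause $j$ independently from an arbitrary distribution on laws. A perturbation then need not have a mirror image, and \eqref{eq:collision} is unavailable. We use instead the fact that the $m$ cyclic rotations of a profile cancel when taken together.

\begin{theorem}[Exchangeable Designs]\label{thm:exch}
Fix $m$ and $\eta>0$, and let $n\to\infty$. Suppose Assumption~\ref{as:model} holds, the profiles are independent, and each profile is exchangeable in $e$. The following hold with high probability, uniformly in $s$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item At most $C_1m^2\,\Cp(n,m)^2$ causes are certifiable, where $C_1$ is an absolute constant.
\item If $s\ge(1+\eta)\,\Cp(n,m)/\log_2\frac m{m-1}$, some cause is not certifiable.
\end{enumerate}
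\end{theorem}

The generic binary design is exchangeable. So within this class too, the largest $s$ that permits full recovery has order $\ln^2n/\ln\ln n$. We use the following published result.

\begin{lemma}[Robust sunflowers; \citealp{alwz,rao,bcw}]\label{lem:sun}
There is an absolute constant $C_0$ with the following property. Let $k\ge2$ and $\sigma,\kappa\in(0,1/2]$. Let $\mathcal F$ be a family of more than $(C_0\sigma^{-1}\ln(k/\kappa))^k$ sets of size $k$. Then there is a set $D$ with $|D|<k$ such that a random set, containing each element independently with probability $\sigma$, includes a petal with probability at least $1-\kappa$. Here a \emph{petal} is a set $F\setminus D$ with $D\subset F\in\mathcal F$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exch}]
Take $L$ as in the proof of Theorem~\ref{thm:main}, and consider only light causes. Identify the environments with $\mathbb Z_m$. By exchangeability we may write $P_{e,j}=\bar P_{e+x_j,j}$, with independent uniform labels $x_j\in\mathbb Z_m$, and condition on the $\bar P_{e,j}$. A superscript will indicate the labels in use. Each $g^x_{e,\{j\}}$ has mean zero, so \eqref{eq:overflow} applies.

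\textbf{Part (a).} Let $k=\lceil2\Gamma(L)\rceil$, so that $M\le2^k$ and $k\le L^3/2$. For a labelling $y$ and a set $T$ of size $k$, put
\[
p_y(T)=\Pr[T\subseteq J\mid x_T=y_T].
\]
We claim that, for all $y$ and all $u\in(0,1)$,
\begin{equation}\label{eq:sun}
\#\{T:p_y(T)>u\}\le M\big(C_0m^2\ln(km/u)\big)^k .
\end{equation}

Suppose not. Sort these sets by the cells of $(g^y_{e,T})_{e\neq0}$, which lie in $\mathcal K$ by \eqref{eq:coef}. Apply Lemma~\ref{lem:sun} to the largest class, with $\sigma=m^{-2}$ and $\kappa=u/m$. Any two of the resulting petals $A,A'$ satisfy $\|g^y_{e,A}-g^y_{e,A'}\|\le\omega/L$ for all $e$.

Colour the causes with independent uniform $\chi_j\in\mathbb Z_m$. Put $U_0=\{j:\chi_j=0\}$, and for $i\ne0$ put $U_i=\{j:\chi_j=i,\ x_j=y_j+i\}$. With probability at least $1-u$, every $U_i$ includes a petal $A_i$. Fix a colouring for which this event has conditional probability at least $1-u$. Fix a petal $A_0\subseteq U_0$ and let $T=D\cup A_0$. The event does not depend on $x_T$, because petals avoid $D$ and the sets $U_i$ with $i\ne0$ avoid $A_0$.

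Suppose the event occurs and $x_T=y_T$. Then the disjoint union $A=\bigcup_iA_i$ satisfies
\[
g^x_{e,A}=\sum_{i\in\mathbb Z_m}\big(g^y_{e+i,A_i}-g^y_{i,A_i}\big).
\]
Replacing each $A_i$ by $A_0$ makes the sum vanish. So $\|g^x_{e,A}\|\le2m\omega/L\le\omega$, and $A$ is a cancelling set that meets $T$. This gives $p_y(T)\le u$, a contradiction, and \eqref{eq:sun} follows.

Integrate \eqref{eq:sun} over $u$, using $\int_0^1\ln^k(km/u)\,du\le km\cdot k!$, and average over uniform $y$:
\[
\E\binom{|J|}{k}=\E_y\sum_Tp_y(T)\le2^k(C_0m^2)^k\,km\cdot k!\le(Cm^2k)^k .
\]
Here $C$ is absolute. Since $\binom tk\ge(t/k)^k$ for $t\ge k$, Markov's inequality gives $\Pr[|J|\ge2Cm^2k^2]\le2^{-k}$. Proposition~\ref{prop:impostor} and the bound $B^2r$ on the number of other causes complete part (a).

\textbf{Part (b).} Suppose $Z(x)=Z(x+1_T)\ne\star$, and put $h_e=g^x_{e+1,T}-g^x_{e,T}$. Then $G_e^{x+1_T}-G_e^x=h_e-h_0$ has norm at most $\omega/L$. Since $\sum_eh_e=0$, every $h_e$ has norm at most $2\omega/L$. Telescoping shows that $T$ is cancelling under $x$.

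Let $t$ be the number of light causes. Fix a value of $Z$ other than $\star$. Let $\mathcal A\subseteq\mathbb Z_m^t$ be the set of labellings that have this value and no nonempty cancelling set. No two distinct members of $\mathcal A$ differ by a vector in $\{0,1\}^t$. Let $\Pi$ be the $m\times m$ cyclic shift matrix. Then the principal submatrix of $(\mathrm{Id}-\Pi)^{\otimes t}$ indexed by $\mathcal A$ is an identity matrix. Comparing ranks gives $|\mathcal A|\le(m-1)^t$.

So the probability that there is no nonempty cancelling set is at most $\Pr[Z=\star]+M(1-1/m)^t$. This tends to $0$, because $t\ge s-o(\Cp(n,m))$ and $\log_2M\le(1+o(1))\Cp(n,m)$. Proposition~\ref{prop:impostor} completes the proof.
\end{proof}

\section{Conclusion}

Richness is a condition on each cause separately, whereas certification depends on all subsets of causes at once. At sample size $n$, the residual laws studied here carry about $\log_2^2n/(4\log_2\log_2n)$ distinguishable bits for each environment after the first. Under coin-toss randomization each certified cause uses one bit, and generic binary causes use all of them. The results are asymptotic and our error terms decay slowly, so they make no numerical prediction for simulations with a handful of variables.

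Three questions remain. First, we do not know whether the square in Theorem~\ref{thm:exch}(a) can be removed. Second, the upper bound in Theorem~\ref{thm:main} is uniform in $m$, but we have proved it sharp only for fixed $m$. Third, our proofs use independent causes, Gaussian noise and a bounded signal-to-noise ratio. The capacity for dependent causes or rougher noise is open.

\end{document}
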